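# Learning the Lines Can Destroy Current Sharing: Global Analysis of a Distributed Adaptive Controller for Aircraft DC Buses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sources of a series-hybrid-electric aircraft must hold a common DC bus at its nominal voltage and divide the load in fixed proportions. Syed et al. recently proposed a distributed adaptive controller for this task and proved local convergence for a constant load. One of its states compensates for the unknown line inductances. We ask what this state learns when the load keeps changing, and whether the controller still works afterwards.

We keep their model (ZI load, exact bus-voltage measurement) and their control law. Under recurring load steps, the state always converges to the inductance minus a known gain, and at this value the adaptive loop provides no damping. The consequences are decided by a rank condition on the gains and the communication graph. If it holds, both objectives are met from every initial state once the load settles, with no bounds on the line parameters. If it fails, as it does for the published experimental tuning, then from almost every initial state a sufficiently large finite number of steps leaves a circulating current that never dies out, although the bus voltage converges. In that case, any common positive delay in the consensus terms, combined with arbitrarily small nondegenerate i.i.d. link noise, almost surely makes the currents unbounded. Changing one gain makes the experimental tuning satisfy the condition.

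## I. Introduction

### A. Motivation

In a series-hybrid-electric propulsion system, several converter-interfaced sources feed one DC bus through cables with uncertain resistances and inductances. The controller of Syed, Machado, Würfel, Hanli and Schiffer [1] handles this uncertainty with two adaptive states per source. The first, $\hat r$, estimates the resistance. The second, $\eta$, is introduced as a compensator, and its limit is left undetermined because it does not affect the equilibrium currents or voltage.

An aircraft, however, passes through many load levels, and each transition moves $\eta$. A local result for one load level says little about the accumulated effect. This leads to the question studied here: **where does $\eta$ go over a long sequence of flight segments, and does the controller still share the load when it gets there?**

### B. Literature Review

Consensus-based current sharing with average voltage regulation is developed in [3], [4]. In [4], stability is global in the absence of constant power loads, under gain conditions involving the filter parameters. Passivity-based output consensus under time-varying loads is treated in [5]. For a single non-actuated bus, [2] adapts to unknown resistances but needs the inductances. The closest work is [1], which needs only an interval for each inductance and proves local convergence when a gain exceeds the width of that interval. These works do not determine the global behavior of the controller in [1] or the limit of $\eta$.

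For linear oscillator networks with partial damping, convergence is known to be an observability question [6]–[8]. Our rank condition is of this type, and its role for the linear part of the loop is an application of that idea. The fragility of harmonic network trajectories under small delays is also known; see [9]. The new issue here is whether a nonlinear adaptive loop, which does make the equilibrium locally attractive, can keep suppressing the unobservable modes.

Our error equations are those of a standard adaptive tracking law [10], and their convergence under persistent excitation is classical [11]. In closed loop, the level of excitation depends on the trajectory [12]. In our setting, even boundedness of the regressor has to be proved. Familiar pathologies of adaptive control include bursting under insufficient excitation [13] and convergence of the estimates to values that would be destabilizing if frozen [14], [15]. The failure found here is different. It is caused by excitation, the plant is identified exactly, and the control objective is lost for almost every initial state.

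### C. Contributions

All results concern the model and control law of [1], without projection or resetting of the estimates.

- **Exact condition for global convergence.** For an eventually constant load, both objectives hold from every initial state if and only if a rank condition holds. The condition contains no plant parameter and is satisfied by almost every tuning (Propositions 2 and 3).

- **The limit of the inductance compensator.** Under load steps that are separated in time, bounded away from zero and not exponentially rare, every solution is bounded and identifies all resistances and inductances. The error decreases geometrically in the number of steps (Proposition 4).

- **Loss of current sharing after finitely many steps.** If the rank condition fails, then for every such load profile and almost every initial state, current sharing fails whenever the load is held constant after sufficiently many steps (Proposition 5).

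- **The same dichotomy for imperfect links.** Under the rank condition, a small common delay and bounded noise in the consensus terms cause a bounded error. Without it, nondegenerate i.i.d. noise and any positive delay almost surely produce exponentially growing current peaks (Proposition 6).

### D. Organization of the Paper

Sections II and III describe the system, the model and the objectives. Section IV contains the analysis. Section V applies it to the tuning tested in [1], and Section VI concludes. An excitation lemma is proved in the Appendix.

### E. Notation

We write $\mathbf 1$ for the vector of ones, $\mathrm j$ for the imaginary unit, $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $D_i$ for the $i$-th entry of a diagonal matrix $D$. "Null" and "almost every" refer to Lebesgue measure. The letter $c$ denotes positive constants that may change from line to line but do not depend on time or on the step index. Barbalat's lemma is the fact that a function with a finite limit and a uniformly continuous derivative has derivative tending to zero [16, Lemma 8.2].

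## II. System Setup

We consider one lane of the propulsion system. It has $n\ge2$ distributed generation units (DGUs), each acting as a controlled voltage source behind an RL line. All lines end at one capacitive bus. The propulsion unit is a ZI load, that is, a conductance in parallel with a current sink.

Each DGU measures its own current, receives the bus voltage and exchanges data with its neighbors. Our only departure from [1], until Section IV-E, is that the sink current may change from one flight segment to the next.

## III. Model, Objectives and Solution Approach

### A. Model and Control Law

With line currents $I\in\mathbb R^n$, bus voltage $V$ and source voltages $u$, the plant is

$$
L\dot I=-V\mathbf 1-RI+u,\qquad C\dot V=\mathbf 1^\top I-YV-I_\ell(t). \tag{1}
$$

Let $\mathcal L$ be the Laplacian of the communication graph, $v=V-V^*$ and $z=I-\varphi$. Writing $T$ for the gain $T_{\varphi_\tau}$, the controller of [1] is

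$$
\begin{aligned}
T\dot\varphi&=-v\mathbf 1-W\mathcal L\theta, & T_\theta\dot\theta&=\mathcal LWI,\\
T_r\dot{\hat r}&=-\operatorname{diag}(I)z, & T_\eta\dot\eta&=-\operatorname{diag}(\dot\varphi)z,
\end{aligned}\tag{2a}
$$

$$
u=-Kz+\operatorname{diag}(I)\hat r+\operatorname{diag}(\dot\varphi)\eta+V^*\mathbf 1-W\mathcal L\theta. \tag{2b}
$$

The closed-loop state is $x=(I,V,\varphi,\theta,\hat r,\eta)\in\mathbb R^{5n+1}$. We set $r=R\mathbf 1$, $l=L\mathbf 1$ and $d=I_\ell+YV^*$. The following assumption is in force throughout.

**Assumption 1.**

1. The constants $C,Y,V^*$ are positive. The matrices $L,R,K,W,T,T_\theta,T_r,T_\eta$ are constant, diagonal and positive definite.
2. The communication graph is undirected and connected.
3. The load $I_\ell$ is positive, bounded, right-continuous and piecewise constant.

Repeated flights are described by a second assumption, which is used only where stated.

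**Assumption 2 (Mission).** The load jumps by $\delta_k$ at times $t_k$, $k\ge1$, and is constant in between. With $t_0=0$ and $\nu(t)=\#\{k\ge1:t_k\le t\}$, there is $\sigma>0$ such that

$$
t_{k+1}-t_k\ge2\sigma\quad(k\ge0),\qquad \inf_k|\delta_k|>0,\qquad \lim_{t\to\infty}\frac{\nu(t)}{\log t}=\infty .
$$

The *$N$-step truncation* of a mission is the load $I_\ell(\min\{t,t_N\})$. Every nonconstant periodic step profile is a mission, however small its steps and however long its period. The last condition implies that, for every $q\in(0,1)$, $q^{\nu(t)}$ decays faster than any power of $t$.

### B. Objectives

For a load that is eventually constant, the objectives are those of [1].

**Objective 1 (Voltage regulation).** $V(t)\to V^*$.

**Objective 2 (Current sharing).** $I(t)\to\bar I:=d\,W^{-1}\mathbf 1/(\mathbf 1^\top W^{-1}\mathbf 1)$.

Objective 2 requires in particular that the sharing error $\mathcal LWI$ tend to zero.

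### C. Solution Approach

We separate the closed loop into $n$ adaptive current loops and one linear network. Each current loop has its own storage function, which cannot increase whatever the load does. We then bound the energy that these loops can remove from the network modes that are invisible at the bus, and show that load steps drive this bound to zero.

With $M=W\mathcal LT_\theta^{-1}\mathcal LW$, the condition that excludes such modes is

$$
\operatorname{rank}\begin{bmatrix}\mathbf 1&MT^{-1}\mathbf 1&\cdots&(MT^{-1})^{n-1}\mathbf 1\end{bmatrix}=n. \tag{O}
$$

By the Hautus test, (O) fails exactly when $T^{-1}M$ has an eigenvector orthogonal to $\mathbf 1$. Since $M$ is positive semidefinite with kernel spanned by $W^{-1}\mathbf 1$, this means that

$$
M\chi=\omega^2T\chi,\qquad \mathbf 1^\top\chi=0\qquad\text{for some }\omega>0,\ \chi\in\mathbb R^n\setminus\{0\}. \tag{3}
$$

## IV. Global Analysis of the Distributed Control Law

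### A. Closed-loop Dynamics

Define

$$
\rho=\hat r-r,\qquad \mu=\eta-(l-T\mathbf 1),\qquad e_i=\big(\sqrt{L_i}\,z_i,\ \sqrt{T_{r,i}}\,\rho_i,\ \sqrt{T_{\eta,i}}\,\mu_i\big),
$$

and let $e$ stack the $e_i$. The mean $\beta=\mathbf 1^\top T_\theta\theta/\mathbf 1^\top T_\theta\mathbf 1$ is conserved and influences no other variable. The vector $\xi=(v,\varphi,\theta-\beta\mathbf 1)$ belongs to

$$
\mathcal X=\{(v,\varphi,\theta):\mathbf 1^\top T_\theta\theta=0\}.
$$

We equip $\mathcal X$ with the inner product whose norm is $\|\xi\|^2=Cv^2+\varphi^\top T\varphi+\theta^\top T_\theta\theta$. The map $x\mapsto(e,\xi,\beta)$ is an affine bijection. Finally, let

$$
\begin{aligned}
F\xi&=-T^{-1}(v\mathbf 1+W\mathcal L\theta), & b&=(-C^{-1},0,0),\\
A\xi&=\big(C^{-1}(\mathbf 1^\top\varphi-Yv),\ F\xi,\ T_\theta^{-1}\mathcal LW\varphi\big), & Bz&=\big(C^{-1}\mathbf 1^\top z,\ 0,\ T_\theta^{-1}\mathcal LWz\big).
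\end{aligned}
$$

**Proposition 1.** *The closed loop (1), (2) is equivalent to $\dot\beta=0$ and*

$$
\dot\xi=A\xi+Bz+bd, \tag{4}
$$

$$
\dot e_i=G_ie_i,\qquad G_i=\begin{bmatrix}-K_i/L_i&g_i^\top\\-g_i&0_{2\times2}\end{bmatrix},\qquad g_i=\begin{bmatrix}I_i/\sqrt{L_iT_{r,i}}\\ \dot\varphi_i/\sqrt{L_iT_{\eta,i}}\end{bmatrix}, \tag{5}
$$

*where $I=\varphi+z$ and $\dot\varphi=F\xi$. Every solution exists for all $t\ge0$ and satisfies*

$$
\frac{\mathrm d}{\mathrm dt}|e_i|^2=-2K_iz_i^2. \tag{6}
$$

*In particular, $e$ is bounded and $z\in L^2(0,\infty)$.*

*Proof.* The equation for $\varphi$ gives $V^*\mathbf 1-W\mathcal L\theta=V\mathbf 1+T\dot\varphi$. Hence

$$
u=V\mathbf 1-Kz+\operatorname{diag}(I)\hat r+\operatorname{diag}(\dot\varphi)(\eta+T\mathbf 1). \tag{7}
$$

Substitution in (1) yields $L\dot z=-Kz+\operatorname{diag}(I)\rho+\operatorname{diag}(\dot\varphi)\mu$. Together with the update laws, this is (5), and (6) follows from the form of $G_i$. The remaining equations are (4). They are linear with bounded input, so there is no finite escape time. ∎

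**Remark 1.** Equation (7) is an adaptive tracking law of the type in [10], with inductance estimate $\eta+T\mathbf 1$. The matrix $\operatorname{diag}(\mu)$ already occurs in the invariance argument of [1], where the gain condition keeps it positive. The Lyapunov function of [1] is centered at $\mu=T\mathbf 1$ and requires a constant load. Identity (6) is centered at $\mu=0$ and holds for every load.

### B. Equilibria and Circulating Modes

Direct computation gives

$$
\langle\xi,A\xi\rangle=-Yv^2,\qquad \langle\xi,Bz\rangle=-z^\top TF\xi,\qquad \langle\xi,b\rangle=-v. \tag{8}
$$

In particular, $e^{At}$ is nonexpansive for $t\ge0$. Let $\mathcal H$ be the largest $A$-invariant subspace of $\mathcal X$ on which $v=0$. It describes currents that circulate among the sources without reaching the bus.

**Proposition 2.**

1. *The operator $A$ is invertible. On $\mathcal H$, $e^{At}$ is an isometry and $\mathbf 1^\top\varphi=0$. The space $\mathcal H^\perp$ is $A$-invariant and contains $b$, and $A$ is Hurwitz on it.*
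2. *$\mathcal H=\{0\}$ if and only if (O) holds.*
3. *For fixed $\mathcal L,W,T_\theta$, condition (O) holds for an open set of gains $T$ whose complement is null.*
4. *If $T$ is a multiple of $W$, then $\dim\mathcal H=2n-2$, whatever the graph.*

*Proof.* 1) Polarizing (8) gives $\langle\xi,A\xi'\rangle+\langle A\xi,\xi'\rangle=-2Yvv'$. Thus $A$ is skew-adjoint on $\mathcal H$, and $\mathcal H^\perp$ is invariant. Also $b\in\mathcal H^\perp$ by (8). The first component of $A\xi$ vanishes on $\mathcal H$, so $\mathbf 1^\top\varphi=0$ there.

By (8), a complex eigenvector whose eigenvalue has nonnegative real part has $v=0$. Its real and imaginary parts then lie in $\mathcal H$, so $A$ is Hurwitz on $\mathcal H^\perp$. If $A\xi=0$, then $v=0$, $\mathcal L\theta=0$, $\mathcal LW\varphi=0$ and $\mathbf 1^\top\varphi=0$. These equations force $\xi=0$ in $\mathcal X$.

2) If $\mathcal H\ne\{0\}$, there is an eigenvector $(0,\varphi,\theta)$ with eigenvalue $\mathrm j\omega$, $\omega>0$. It satisfies $\mathrm j\omega T_\theta\theta=\mathcal LW\varphi$, so $\varphi\neq0$. Eliminating $\theta$ shows that the real or imaginary part of $\varphi$ solves (3). Conversely, (3) gives the nonzero solution

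$$
v=0,\qquad \varphi=\chi\cos\omega t,\qquad \theta=\omega^{-1}T_\theta^{-1}\mathcal LW\chi\sin\omega t \tag{9}
$$

of $\dot\xi=A\xi$, which lies in $\mathcal H$.

3) Openness is clear. Suppose that (3) holds and $\chi$ has support $\mathcal S$. After one entry is normalized to one, $\chi$ lies in an affine space of dimension $|\mathcal S|-2$. For $i\in\mathcal S$ we have $T_i=(M\chi)_i/(\omega^2\chi_i)$. Thus $(T_i)_{i\in\mathcal S}$ belongs to the image of a smooth map of $|\mathcal S|-1$ parameters, which is null in $\mathbb R^{\mathcal S}$. There are finitely many supports.

4) If $T$ is a multiple of $W$, then $v=0$ implies $\mathbf 1^\top F\xi=0$. Hence the subspace $\{v=0,\ \mathbf 1^\top\varphi=0\}$ is invariant. By 1), it equals $\mathcal H$. ∎

Write $\xi=\xi_h+\xi_o$ with $\xi_h\in\mathcal H$ and $\xi_o\in\mathcal H^\perp$. For a constant load and $z=0$, the unique equilibrium of (4) is $\bar\xi=-A^{-1}bd=(0,\bar I,0)$. It lies in $\mathcal H^\perp$, and $F\bar\xi=0$.

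By (8), $\frac{\mathrm d}{\mathrm dt}\frac12\|\xi_h\|^2=-z^\top TF\xi_h$. Since $T_{\eta,i}\dot\mu_i=-z_i(F\xi)_i$, we obtain, for every load,

$$
\frac{\mathrm d}{\mathrm dt}\Big(\tfrac12\|\xi_h\|^2-\sum_iT_iT_{\eta,i}\,\mu_i\Big)=z^\top TF\xi_o. \tag{10}
$$

Apart from the right-hand side, all energy removed from the circulating modes is therefore matched by a decrease in a weighted sum of the $\mu_i$. By (6), this sum can only decrease by a finite amount.

### C. Convergence Analysis for a Constant Load

**Proposition 3.** *Let the load be constant on $[t_*,\infty)$. There is $c_0$, depending only on the plant parameters, the gains and the graph, such that every solution satisfies*

$$
\Big|\|\xi_h(t)\|^2-\|\xi_h(t_*)\|^2\Big|\le c_0\,|e(t_*)|\,\big(1+|e(t_*)|+\|\xi_o(t_*)-\bar\xi\|\big),\qquad t\ge t_*. \tag{11}
$$

*Moreover:*

1. *Every solution is bounded and meets Objective 1.*
2. *For each solution, Objective 2, $\mathcal LWI\to0$ and $\xi_h\to0$ are equivalent.*
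3. *If (O) holds, every solution meets Objective 2, $\hat r\to r$, and $\eta$ converges. If (O) fails, Objective 2 fails on a nonempty open set of initial states.*

*Proof.* By (6), both $\|z\|_{L^2(t_*,\infty)}$ and $\sup_{t\ge t_*}|\mu(t)|$ are at most $c|e(t_*)|$. The difference $\xi_o-\bar\xi$ is the state of a Hurwitz linear system driven by $z$. It therefore tends to zero, and

$$
\|F\xi_o\|_{L^2(t_*,t)}\le c\big(\|\xi_o(t_*)-\bar\xi\|+|e(t_*)|\big). \tag{12}
$$

This estimate only uses that the load is constant on $[t_*,t)$. Integrating (10) and applying the Cauchy–Schwarz inequality gives (11).

1) Boundedness follows from (6), (11) and $\xi_o\to\bar\xi$. Since $v$ vanishes on $\mathcal H$, we have $v\to0$. In addition, $\dot z$ is bounded, so $z\to0$ by Barbalat's lemma applied to $\int_0^t|z|^2$.

2) If $\xi_h\to0$, then $I=\varphi+z\to\bar I$, and this implies $\mathcal LWI\to0$. Conversely, let $\mathcal LWI\to0$. The $\varphi$-component $\varphi_h$ of $\xi_h$ then satisfies $\mathcal LW\varphi_h\to0$ and $\mathbf 1^\top\varphi_h=0$. Hence $\varphi_h\to0$ and $\varphi\to\bar I$. Since $\ddot\varphi=F\dot\xi$ is bounded, Barbalat's lemma gives $\dot\varphi\to0$, so $\mathcal L\theta\to0$. Thus $\xi\to\bar\xi$ and $\xi_h\to0$.

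3) Under (O), $\xi_h\equiv0$, so Objective 2 holds. Since $\ddot z$ is bounded on $(t_*,\infty)$, we have $\dot z\to0$. The first row of (5) then gives $\bar I_i\rho_i\to0$, and $\bar I_i>0$. Each $\dot\eta_i$ is a product of two $L^2$ functions by (6) and (12), so $\eta$ converges.

If (O) fails, consider the initial states for which $\|\xi_h(t_*)\|^2$ exceeds the right-hand side of (11). They form an open set on which $\xi_h\not\to0$. This set contains every state with $e=0$ and $\xi_h\ne0$, because then $e\equiv0$ and $\|\xi_h\|$ is constant. ∎

**Remark 2.** Part 1 can also be read off the proper Lyapunov function of [1]. Part 3 shows that (O) removes both the locality and the inductance bounds from the convergence result there. When (O) fails, that local result remains true. We show next that a mission takes the state out of its range of validity.

### D. Convergence Analysis over a Mission

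Fix a mission and a solution. Evaluated along this solution, $G_i$ defines a linear time-varying system. Let $\Phi_i(t,s)$ be its transition matrix, so that $|\Phi_i(t,s)|\le1$ for $t\ge s$. Put

$$
s_k=t_k-\sigma,\qquad J_k=[s_k,s_{k+1}],\qquad h_k=\|\xi_h(s_k)\|.
$$

The following lemma quantifies the effect of one load step. It is proved in the Appendix without assuming that the solution is bounded.

**Lemma 1.** *Under Assumption 2, each solution admits $\gamma>0$ and $k_0$ such that*

$$
|\Phi_i(s_{k+1},s_k)|^2\le1-\frac{\gamma}{(1+h_k)^2}\qquad\text{for all } i \text{ and all } k\ge k_0 .
$$

**Proposition 4.** *Under Assumption 2, whether or not (O) holds, every solution is bounded. There are $m\ge1$ and $q\in(0,1)$, depending on the solution, such that*

$$
|\Phi_i(t,s)|\le m\,q^{\nu(t)-\nu(s)}\qquad\text{for all } i \text{ and } t\ge s\ge0. \tag{13}
$$

*In particular,*

$$
\hat r(t)=r+O(q^{\nu(t)}),\qquad \eta(t)=l-T\mathbf 1+O(q^{\nu(t)}).
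$$

*Proof.* The component $\xi_o$ is bounded, since it solves a Hurwitz system with bounded input. The load takes two values on $J_k$. Applying (12) to the two subintervals gives

$$
\|F\xi_o\|_{L^2(J_k)}\le c. \tag{14}
$$

Fix $i$, and put $\varepsilon_k=|e_i(s_k)|$ and $D_k=\varepsilon_k^2-\varepsilon_{k+1}^2$. By (6), $D_k=2K_i\|z_i\|^2_{L^2(J_k)}$. For $k\ge k_0$, Lemma 1 yields

$$
\frac{\gamma\,\varepsilon_k^2}{(1+h_k)^2}\le D_k\le2\varepsilon_k(\varepsilon_k-\varepsilon_{k+1}).
$$

Dividing the upper bound by the square root of the lower bound gives

$$
\|z_i\|_{L^2(J_k)}\le c\,(1+h_k)(\varepsilon_k-\varepsilon_{k+1}). \tag{15}
$$

This also holds, trivially, if $\varepsilon_k=0$.

Let $H_k=\max_{k_0\le j\le k}h_j$. Integrate (10) from $s_{k_0}$, and use (14), (15) and the boundedness of $\mu$. The differences $\varepsilon_j-\varepsilon_{j+1}$ are nonnegative and telescope, so

$$
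\sup_{s_{k_0}\le t\le s_{k+1}}\|\xi_h(t)\|^2\le c\,(1+H_k).
$$

In particular, $H_k^2\le c(1+H_k)$. Thus $H_k$ is bounded, and so is $\xi_h$.

Lemma 1 now gives $|\Phi_i(s_{k+1},s_k)|\le q$ for some $q\in(0,1)$ and all $k\ge k_0$. The interval $[s,t]$ contains at least $\nu(t)-\nu(s)-k_0-2$ of the corresponding intervals $J_k$. This proves (13). The last claim follows from $e_i(t)=\Phi_i(t,0)e_i(0)$. ∎

Thus each DGU recovers its line inductance as $\lim\eta_i+T_i$. But as $e\to0$, the right-hand side of (11) also tends to zero. It remains to decide whether the circulating current disappears before the ability to damp it does. It almost never does.

**Proposition 5.** *Fix a mission satisfying Assumption 2, and suppose that (O) fails.*

1. *For every initial state $x_0$ there is $\xi_\infty(x_0)\in\mathcal H$ such that $\xi_h(t)-e^{At}\xi_\infty(x_0)\to0$.*
2. *The preimage under $\xi_\infty$ of every null Borel subset of $\mathcal H$ is null in $\mathbb R^{5n+1}$. In particular, $\xi_\infty(x_0)\ne0$ for almost every $x_0$.*
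3. *For almost every $x_0$ there is $N_0$ with the following property. For every $N\ge N_0$, the solution from $x_0$ under the $N$-step truncation meets Objective 1 and violates Objective 2, with $\limsup_{t\to\infty}|\mathcal LWI(t)|>0$.*

*Proof.* 1) By (13) and Assumption 2, $z\in L^1(0,\infty)$. Let $P$ be the orthogonal projection onto $\mathcal H$. Since $e^{At}$ is an isometry there, the claim holds with

$$
\xi_\infty=e^{-At_*}\xi_h(t_*)+\int_{t_*}^\infty e^{-As}PBz(s)\,\mathrm ds, \tag{16}
$$

which does not depend on $t_*\ge0$. As the pointwise limit of the continuous maps $x_0\mapsto e^{-At}\xi_h(t)$, the map $\xi_\infty$ is Borel.

2) We use an estimate of Lyapunov–Perron type. For an integer $m\ge2$, let $\Omega_m$ be the set of initial states for which $|e(0)|\le m$ and (13) holds with this $m$ and $q=1-1/m$. These sets are closed by continuous dependence. They cover $\mathbb R^{5n+1}$ by Proposition 4.

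Fix $m$. Take two solutions starting in $\Omega_m$ whose coordinates $(e,\xi_o,\beta)$ agree at a time $t_*$, to be chosen below. Mark the second by a prime and denote differences by a tilde. By Proposition 4,

$$
D=\sup_{t\ge t_*}\big(|\tilde e(t)|+\|\tilde\xi(t)\|\big)<\infty.
$$

With $G=\operatorname{diag}(G_1,\dots,G_n)$, we have

$$
\dot{\tilde e}=G\tilde e+(G-G')e',\qquad \tilde e(t_*)=0.
$$

The matrix $G$ is affine in the state, so $|G-G'|\le cD$ with $c$ independent of the solutions. Also $|e'(s)|\le m^2q^{\nu(s)}$. Therefore

$$
|\tilde e(t)|\le\int_{t_*}^t m\,q^{\nu(t)-\nu(s)}\,cD\,m^2q^{\nu(s)}\,\mathrm ds\le c\,m^3D\,t\,q^{\nu(t)}.
$$

The function $tq^{\nu(t)}$ is integrable and tends to zero. We can thus choose $t_*$, depending on $m$ but not on the two solutions, so that

$$
\sup_{t\ge t_*}|\tilde e(t)|+\int_{t_*}^\infty\|B\tilde z\|\,\mathrm dt\le D/3 .
$$

Since $e^{At}$ is nonexpansive, (4) gives $D\le\|\tilde\xi_h(t_*)\|+D/3$, that is, $D\le\frac32\|\tilde\xi_h(t_*)\|$. Now (16) gives

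$$
\|\tilde\xi_\infty\|\ge\|\tilde\xi_h(t_*)\|-D/3\ge\tfrac12\|\tilde\xi_h(t_*)\|. \tag{17}
$$

Let $\mathcal Z\subset\mathcal H$ be Borel and null, and let $E=\Omega_m\cap\xi_\infty^{-1}(\mathcal Z)$. The flow map $\Psi:x(0)\mapsto x(t_*)$ is a diffeomorphism onto an open set, so $\Psi(E)$ is Borel. Consider a section of $\Psi(E)$ with $(e,\xi_o,\beta)$ fixed. By (17), it is the image of a subset of $\mathcal Z$ under a 2-Lipschitz map into $\mathcal H$, and is therefore null in $\mathcal H$. By Fubini's theorem $\Psi(E)$ is null, and hence so is $E$. Taking the union over $m$ proves the claim. Since $\dim\mathcal H>0$, it applies to $\mathcal Z=\{0\}$.

3) Let $\xi_\infty(x_0)\neq0$. The solutions for the mission and for its $N$-step truncation coincide up to $t_N$. As $N\to\infty$, we have $\|\xi_h(t_N)\|\to\|\xi_\infty\|$ and $e(t_N)\to0$, while $\xi_o(t_N)$ and the equilibria $\bar\xi$ remain bounded. Apply (11) to the truncated load with $t_*=t_N$. For all large $N$,

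$$
\inf_{t\ge t_N}\|\xi_h(t)\|^2\ge\tfrac12\|\xi_\infty\|^2>0.
$$

Parts 1 and 2 of Proposition 3 complete the proof. ∎

### E. Imperfect Communication

We now allow a common delay $\tau\ge0$ and noise in the consensus terms. In (2), replace

$$
\mathcal L\theta(t)\ \text{ by }\ \mathcal L\theta(t-\tau),\qquad \mathcal LWI(t)\ \text{ by }\ \mathcal LW\big(I(t-\tau)+\zeta(t)\big). \tag{18}
$$

Here $\zeta(t)=\zeta_k$ on $[k\Delta,(k+1)\Delta)$, with $\Delta>0$. The $\zeta_k$ are i.i.d. with mean zero, positive definite covariance $\Sigma$ and $|\zeta_k|\le\varepsilon$. All other signals remain exact. The initial history is deterministic and continuous, but otherwise arbitrary.

**Proposition 6.** *Consider (1), (2) with (18) and a constant load.*

1. *If (O) holds, there is $\tau_0>0$, independent of $L,R,K,T_r,T_\eta$, such that for $\tau<\tau_0$ every solution is bounded and $\limsup_{t\to\infty}(|v|+|I-\bar I|)\le c\varepsilon$. The constant $c$ is independent of $\varepsilon$ and of the initial history.*
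2. *If $(\chi,\omega)$ satisfies (3), $\tau=0$ and $\omega\Delta<\pi$, then*

$$
\lim_{t\to\infty}\frac1t\,\mathbb E\big[(\chi^\top TI(t))^2\big]=\frac2\Delta\sin^2\!\Big(\frac{\omega\Delta}2\Big)\,\chi^\top T\Sigma T\chi>0.
$$

3. *If $(\chi,\omega)$ satisfies (3) and $\tau>0$, then almost surely*

$$
\limsup_{t\to\infty}e^{-\alpha t}|\chi^\top TI(t)|>0,\qquad \alpha=\frac{\vartheta\tan\vartheta}{\tau}>0,
$$

*where $\vartheta\in(0,\pi/2)$ is the unique solution of $\vartheta e^{\vartheta\tan\vartheta}/\cos\vartheta=\omega\tau$.*

*Proof.* The same delayed term appears in $\dot\varphi$ and in $u$, so (7), (5) and (6) remain valid. Solutions are therefore global, and $z$ has deterministic bounds in $L^\infty$ and $L^2$.

1) The deviation $\xi-\bar\xi$ obeys a linear delay equation with homogeneous part $\dot y=A_0y(t)+A_1y(t-\tau)$, where $A_0+A_1=A$ is Hurwitz. Its inputs are $z(t)$, $z(t-\tau)$ and $\zeta(t)$. Characteristic roots in the closed right half-plane have modulus at most $\|A_0\|+\|A_1\|$. If they existed for arbitrarily small $\tau$, they would accumulate at an eigenvalue of $A$, which is impossible.

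A linear retarded equation without such roots is exponentially stable [17]. Hence, for small $\tau$, $\xi$ is bounded. Then $z\to0$ as in Proposition 3, and the estimate follows by variation of constants. Neither $A_0$ nor $A_1$ involves $L,R,K,T_r,T_\eta$.

For the other two parts, put $f=\chi^\top Tz$, $w=\chi^\top T\zeta$ and $a=\chi^\top T\varphi+\mathrm j\omega^{-1}\chi^\top W\mathcal L\theta$. By (3),

$$
\dot a(t)=\mathrm j\omega\big(a(t-\tau)+f(t-\tau)+w(t)\big),\qquad \chi^\top TI=\operatorname{Re}a+f. \tag{19}
$$

2) For $\tau=0$, (19) gives

$$
\chi^\top TI(t)=O(1)-\omega\int_0^t\sin(\omega(t-s))\,\big(f(s)+w(s)\big)\,\mathrm ds .
$$

Since $f\in L^2$, the quantity $t^{-1/2}\int_0^t|f|$ tends to zero on every path. It has a deterministic bound, so it also tends to zero in mean square. Up to a bounded remainder, the contribution of $w$ is

$$
-2\sin(\omega\Delta/2)\sum_{0\le k<\lfloor t/\Delta\rfloor}\chi^\top T\zeta_k\,\sin\big(\omega(t-(k+\tfrac12)\Delta)\big).
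$$

Because $0<\omega\Delta<\pi$, the squares of the sines inside the sum add up to $t/(2\Delta)+O(1)$. Independence gives the stated limit.

3) The number $\lambda=\vartheta(\tan\vartheta+\mathrm j)/\tau$ satisfies $\lambda e^{\lambda\tau}=\mathrm j\omega$ and $\operatorname{Re}\lambda=\alpha$. Define

$$
y(t)=a(t)+\mathrm j\omega\int_{t-\tau}^te^{\lambda(t-s-\tau)}a(s)\,\mathrm ds .
$$

By (19), $\dot y=\lambda y+\mathrm j\omega(f(t-\tau)+w(t))$. The input is bounded, so $\Gamma=\lim_{t\to\infty}e^{-\lambda t}y(t)$ exists, and

$$
e^{\lambda k\Delta}\Gamma=y(k\Delta)+U_k+Z_k,
$$

where

$$
U_k=\mathrm j\omega\int_0^\infty e^{-\lambda s}w(k\Delta+s)\,\mathrm ds,\qquad Z_k=\mathrm j\omega\int_0^\infty e^{-\lambda s}f(k\Delta+s-\tau)\,\mathrm ds .
$$

Since $f\in L^2$, we have $Z_k\to0$ on every path. Let $\mathcal F_k$ be generated by $\zeta_0,\dots,\zeta_{k-1}$. Then $y(k\Delta)$ is $\mathcal F_k$-measurable. The variable $U_k$ is independent of $\mathcal F_k$, and its law does not depend on $k$. This law has positive variance, because $e^{-\lambda\Delta}\ne1$ and $\chi^\top T\Sigma T\chi>0$.

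Hence there is $\epsilon_0>0$ such that $U_k$ lies in any given closed disc of radius $\epsilon_0$ with probability at most $1-\epsilon_0$. It follows that

$$
\mathbb P(\Gamma=0\mid\mathcal F_k)\le1-\epsilon_0+\mathbb P(|Z_k|>\epsilon_0\mid\mathcal F_k).
$$

The last term tends to zero in mean. By Lévy's zero–one law [18], the left-hand side tends, almost surely and in mean, to the indicator of $\{\Gamma=0\}$. This indicator is therefore at most $1-\epsilon_0$ almost surely, so $\Gamma\ne0$ almost surely.

Finally, suppose that $\chi^\top TI=o(e^{\alpha t})$ on some path. Then $\operatorname{Re}a=o(e^{\alpha t})$, and integrating the imaginary part of (19) gives $\operatorname{Im}a=o(e^{\alpha t})$. Thus $y=o(e^{\alpha t})$ and $\Gamma=0$ on that path. ∎

**Remark 3.** By (3), $\chi^\top TI=\omega^{-2}\chi^\top W\mathcal LT_\theta^{-1}(\mathcal LWI)$, so parts 2 and 3 give lower bounds on the sharing error. The two growth constants do not depend on $K$, $T_r$ or $T_\eta$. No choice of these gains prevents the growth.

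## V. Consequences for the Experimental Tuning

### A. Setup

The experiment in [1] uses three DGUs communicating along the path 1–2–3. The matrices $T$, $T_\theta$ and $W$ equal the identity, and $K_i=2$, $T_{r,i}=10$, $T_{\eta,i}=10^6$. The load passes through three levels in 85 s. Repeating this profile gives a mission in the sense of Assumption 2. We apply the results above to the model with these values; no new measurements are reported.

### B. Results

Since $T=W$, condition (O) fails by Proposition 2. Here $M=\mathcal L^2$, and the solutions of (3) are, up to scaling,

$$
\chi=(1,0,-1),\quad \omega=1\ \mathrm{rad/s},\qquad\text{and}\qquad \chi=(1,-2,1),\quad \omega=3\ \mathrm{rad/s}.
$$

By (9), for a constant load, either pair and any amplitude $a\in\mathbb R$, the nonlinear closed loop has the exact solution

$$
V=V^*,\quad I=\varphi=\bar I+a\chi\cos\omega t,\quad \theta=a\chi\sin\omega t,\quad \hat r=r,\quad \eta=l-\mathbf 1 .
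$$

Under the repeated profile, $\hat r$ and $\eta$ converge to precisely these values from every initial state. By Proposition 5, both frequencies persist in the currents for almost every initial state, since the vectors of $\mathcal H$ lacking one of them form a null set. For $\omega=3$ rad/s and $\tau=2$ ms, Proposition 6 gives $\alpha\approx0.018\ \mathrm s^{-1}$.

One gain change restores (O). Take $T=\operatorname{diag}(\kappa,1,1)$ with $\kappa>0$, $\kappa\ne1$, and suppose that (3) holds. Multiplying by $\mathbf 1^\top$ gives $\mathbf 1^\top T\chi=0$, which together with $\mathbf 1^\top\chi=0$ yields $\chi_1=0$. Then $\mathcal L^2\chi=\omega^2\chi$, so $\mathcal L\chi=\omega\chi$. The first two rows give $\chi_2=0$ and $\chi_3=0$, a contradiction. The retuned controller therefore converges globally for every eventually constant load and all positive plant parameters. Changing only $T_2$ does not help, because it preserves the mode $(1,0,-1)$.

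These results do not contradict the measurements in [1]. With $T_{\eta,i}=10^6$, moving $\eta_i$ from $L_i$ to $L_i-1$ requires $\int|\dot\varphi_iz_i|\,\mathrm dt\ge10^6$ in SI units, so the effect should not be expected in an 85 s test. We have not bounded $N_0$ from above or $\|\xi_\infty\|$ from below, and the noise-free residual may be very small. Errors or delays in the bus-voltage signal (the laboratory link delays it too), local sensor noise, converter limits, and projection or resetting of $\eta$ all alter (6) and are not covered.

## VI. Conclusions

In the model of [1], the state $\eta$ is an inductance estimator with a known offset. Recurring load steps make it converge, and its convergence removes the damping that the adaptive loop gives to circulating currents. A rank condition free of plant parameters decides whether this matters. When it holds, the controller converges globally once the load settles and tolerates small imperfections in the consensus links. When it fails, a sufficiently long finite mission destroys current sharing from almost every initial state, while the bus voltage still converges.

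Two questions remain open: estimating the number of steps $N_0$ for slow adaptation, and determining the long-run behavior of $\eta$ when the bus voltage is received with noise or delay.

## Appendix

*Proof of Lemma 1.* Fix $i$. Since $s_{k+1}\ge t_k+\sigma$ and $\Phi_i$ is nonexpansive, it suffices to show that

$$
\liminf_{k\to\infty}\,(1+h_k)^2\big(1-|\Phi_i(t_k+\sigma,t_k-\sigma)|^2\big)>0. \tag{20}
$$

Suppose that this expression tends to zero along a subsequence. We pass to further subsequences without relabeling. Put $J=[-\sigma,\sigma]$.

*Step 1: a normalized limit of $\varphi_i$.* Let $\bar\xi_k$ be the equilibrium for the load just before $t_k$. For $s\in J$, (4) gives

$$
\begin{aligned}
\xi(t_k+s)={}&e^{A(s+\sigma)}\xi_h(s_k)+\Big[\bar\xi_k+e^{A(s+\sigma)}\big(\xi_o(s_k)-\bar\xi_k\big)\Big]\\
&+\delta_k\int_0^{\max\{s,0\}}e^{At}b\,\mathrm dt+\int_{-\sigma}^se^{A(s-t)}Bz(t_k+t)\,\mathrm dt .
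\end{aligned}
$$

The last term tends to zero uniformly because $z\in L^2$. As $Bz$ has no $\varphi$-component, the derivative of the $\varphi$-component of this term is obtained by applying $F$ to the term, and also tends to zero. Taking $\varphi_i$-components of the four terms, we obtain

$$
\varphi_i(t_k+\cdot)=f_k+p_k+\delta_kS+o(1)\qquad\text{in }C^1(J),
$$

with the following properties.

- The $f_k$ lie in a fixed finite-dimensional space of trigonometric polynomials with nonzero frequencies, by Proposition 2. Moreover, $\|f_k\|_{C^1}\le ch_k$.
- The $p_k$ form a bounded sequence in a fixed finite-dimensional space of real-analytic functions, since $\xi_o$ solves a Hurwitz system with bounded input.
- $S(s)=0$ for $s\le0$, and $S(s)=s^2/(2CT_i)+O(s^3)$ for $s\ge0$, since $Fb=T^{-1}\mathbf 1/C$. Thus $S$ is $C^1$ but not analytic.

Let $\Lambda_k=1+\|f_k\|_{C^1}\le c(1+h_k)$. Along a subsequence, $\Lambda_k$ has a limit in $[1,\infty]$, and $f_k/\Lambda_k$, $p_k/\Lambda_k$ and $\delta_k/\Lambda_k$ converge. Hence

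$$
\varphi_i(t_k+\cdot)/\Lambda_k\to\psi\quad\text{in }C^1(J).
$$

If $\Lambda_k\to\infty$, then $\psi$ is a nonzero trigonometric polynomial with nonzero frequencies. Otherwise, since $\inf|\delta_k|>0$, $\psi$ is an analytic function plus a nonzero multiple of $S$. In neither case is $\psi$ of the form $c_1e^{c_2s}$ with real $c_1,c_2$. Therefore $\psi$ and $\dot\psi$ are linearly independent over $\mathbb R$.

*Step 2: the contradiction.* By the assumed failure of (20), there are solutions $y_k=(y_{k,1},y_{k,2},y_{k,3})$ of $\dot y=G_i(t_k+s)y$ on $J$ with $|y_k(-\sigma)|=1$ and

$$
\frac{2K_i}{L_i}\|y_{k,1}\|_{L^2(J)}^2=1-|y_k(\sigma)|^2=o(\Lambda_k^{-2}).
$$

By Step 1 and the boundedness of $z$, we have $|g_i(t_k+s)|\le c\Lambda_k$ on $J$. The last two rows of (5) then show that the total variation of $(y_{k,2},y_{k,3})$ tends to zero. Also $|y_k|\to1$ uniformly and $y_{k,1}\to0$ in $L^2(J)$. Along a subsequence, $(y_{k,2},y_{k,3})$ therefore converges uniformly to a constant unit vector $(\bar y_2,\bar y_3)$.

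The first row, divided by $\Lambda_k$, reads

$$
\frac1{\Lambda_k}\Big(\dot y_{k,1}+\frac{K_i}{L_i}y_{k,1}\Big)=\frac{(\varphi_i+z_i)(t_k+\cdot)}{\Lambda_k\sqrt{L_iT_{r,i}}}\,y_{k,2}+\frac{\dot\varphi_i(t_k+\cdot)}{\Lambda_k\sqrt{L_iT_{\eta,i}}}\,y_{k,3}.
$$

The left-hand side tends to zero in the sense of distributions. The right-hand side converges in $L^2(J)$, because $z_i(t_k+\cdot)\to0$ there. In the limit,

$$
\frac{\bar y_2}{\sqrt{L_iT_{r,i}}}\,\psi+\frac{\bar y_3}{\sqrt{L_iT_{\eta,i}}}\,\dot\psi=0\quad\text{on }J,
$$

which contradicts Step 1. ∎

## References

[1] W. H. Syed, J. E. Machado, H. Würfel, E. Hanli, and J. Schiffer, "Distributed adaptive control for DC power distribution in hybrid-electric aircraft: Design and experimental validation," arXiv:2603.17518, 2026.

[2] W. H. Syed, J. E. Machado, and J. Schiffer, "Distributed adaptive control for a DC power distribution system of a series-hybrid-electric propulsion system of a commuter aircraft," in *Proc. American Control Conference*, 2024, pp. 2598–2603.

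[3] S. Trip, M. Cucuzzella, X. Cheng, and J. Scherpen, "Distributed averaging control for voltage regulation and current sharing in DC microgrids," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 174–179, 2019.

[4] P. Nahata and G. Ferrari-Trecate, "On existence of equilibria, voltage balancing, and current sharing in consensus-based DC microgrids," in *Proc. European Control Conference*, 2020, pp. 1216–1223.

[5] Y. Kawano, M. Cucuzzella, S. Feng, and J. M. A. Scherpen, "Krasovskii and shifted passivity based output consensus," arXiv:2207.01430, 2022.

[6] F. Koerts, M. Bürger, A. van der Schaft, and C. De Persis, "Stability analysis of networked systems containing damped and undamped nodes," arXiv:1603.03477, 2016.

[7] S. E. Tuna, "Synchronization of harmonic oscillators under restorative coupling with applications in electrical networks," arXiv:1507.08428, 2015.

[8] A. Gholami and X. A. Sun, "The impact of damping in second-order dynamical systems with applications to power grid stability," arXiv:2010.06662, 2020.

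[9] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.

[10] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*. Prentice Hall, 1991.

[11] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, no. 1, 1977.

[12] B. M. Jenkins, A. M. Annaswamy, E. Lavretsky, and T. E. Gibson, "Convergence properties of adaptive systems and the definition of exponential stability," *SIAM J. Control Optim.*, vol. 56, no. 4, pp. 2463–2484, 2018.

[13] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, no. 3, 1985.

[14] M. Krstić, "Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers," *IEEE Trans. Autom. Control*, vol. 41, no. 6, pp. 817–829, 1996.

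[15] S. Townley, "An example of a globally stabilizing adaptive controller with a generically destabilizing parameter estimate," *IEEE Trans. Autom. Control*, vol. 44, no. 11, 1999.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[18] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
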